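# If the Kikuchi Hierarchy Is Optimal for Constant-Noise $k$XOR, Then Public-Key Encryption Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider planted noisy $k$XOR with fixed arity $k\ge3$, fixed bias, and $m=n^{k/2}/\ell^{k/2-1}$ clauses. The Kikuchi hierarchy uses time $n^{\Theta(\ell)}$ on this problem, while low-degree lower bounds suggest only $2^{\Omega(\ell)}$. We show that hardness inside this gap yields public-key cryptography.

Suppose that, at one superlinear density and for all large $n$, detection is hard for circuits of size $\mathrm{poly}(n)\,2^{O(\ell)}$. Then public-key encryption exists, and so does oblivious transfer if $\ell=O(n^{1/3})$. The same holds for planted CSPs with random literals and for Goldreich's generator. No assumption about planted subgraphs is needed. The resulting security is superpolynomial, and at most quasipolynomial.

For $\ell\le c\log n$ we prove unconditionally that a nearly uniform hypergraph can be sampled together with a trapdoor that recovers the planted assignment, up to sign, in polynomial time. There, hardness of recovery already suffices. Finally, if random 3SAT with $n^\gamma$ clauses is hard to refute for some $7/5<\gamma<3/2$, then one-way functions exist.

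## 1 Introduction

Planted constraint satisfaction problems are a standard source of average-case hardness. Their hardness gives private-key primitives almost by definition. Public-key encryption has required more: either a vanishing noise rate, or a second assumption saying that a planted subgraph cannot be noticed.

The central example is planted noisy $k$XOR. Write the number of clauses as

$$m=\mathsf D_\ell,\qquad \mathsf D_\ell:=\frac{n^{k/2}}{\ell^{k/2-1}},\tag{1.1}$$

and call $\ell$ the *level* of the instance. Schmidhuber and Hastings [SH] proved that, at fixed bias and for $\ell\log n\le n^{1-\delta}$, the Kikuchi hierarchy [WEM] solves detection and recovery in time $n^{O(\ell)}$. Their starting point is the conjecture that this trade-off is the true one.

Their lower bound excludes statistics of degree below $c\ell$, which corresponds to time $2^{\Omega(\ell)}$. The Kikuchi matrices, however, have $\exp(\Theta(\ell\log(n/\ell)))$ rows. The speedups of [SOKB, GHOS] change only the constant in this exponent.

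This paper concerns the remaining logarithm. We show that if any unbounded part of it is necessary, at any superlinear density, then public-key encryption exists. Equivalently, in a world without public-key encryption, circuits of size $\mathrm{poly}(n)2^{O(\ell)}$ solve detection for infinitely many $n$.

### 1.1 The obstacle, and how we get past it

Applebaum, Barak, and Wigderson [ABW] use a hypergraph as a public key and a planted even cover as the secret key. A cover of size $t$ sees a planted instance with bias $\rho^t$. Covers of size $\Theta(\ell)$ occur naturally at (1.1), so at constant noise one can decrypt after $2^{O(\ell)}$ repetitions.

The difficulty is security. An attack on the repeated scheme gives a test with advantage only $2^{-\Theta(\ell)}$ on one instance. Hardness of detection does not exclude such a test, since repeated clauses already give an inverse-polynomial advantage. Amplifying with independent instances would multiply $m$ by $2^{\Theta(\ell)}$, and even a polylogarithmic loss in $m$ can erase the gap we want to use.

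We amplify at a constant-factor cost in $m$. After symmetrization, the Fourier expansion of a test is supported on even covers. On a hypergraph without short covers, the test therefore has high degree. Averaging over subsamples makes its null fluctuations much smaller than its tiny planted mean, and reverse hypercontractivity turns that separation into strong detection.

### 1.2 Contributions

The arity and bias are fixed throughout, and hardness is against circuits at all large $n$.

1. *Detection (Theorem 2.1).* Hardness beyond $\mathrm{poly}(n)2^{O(\ell)}$ at one superlinear density gives public-key encryption. It also gives oblivious transfer when $\ell=O(n^{1/3})$.
2. *Recovery (Theorem 2.2 and Corollary 2.3).* For $\ell\le c\log n$, nearly uniform hypergraphs can be generated with a trapdoor for recovery. So one-wayness alone gives both primitives, including for Goldreich's function.
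3. *Refutation (Theorem 2.4).* Polynomial hardness of refuting random 3SAT with $n^\gamma$ clauses, for some $7/5<\gamma<3/2$, gives one-way functions.

### 1.3 Related work

**Encryption from sparse equations.** The closest work is [ABW], and our basic scheme is theirs, repeated. They obtain encryption from 3XOR with $O(n^{1.4})$ clauses and noise of order $n^{-0.2}$. Their other constructions use a second, planted-subgraph assumption. So do those of Bogdanov, Kothari, and Rosen [BKR], Ghosal, Hair, Jain, and Sahai [GHJS], and Hair and Sahai [HaS]. The last achieves plausibly subexponential security, which we do not. To our knowledge, encryption from random constant-arity, constant-noise equations alone is new.

**Dense equations.** Yu and Zhang [YZ] obtain encryption from constant-noise *dense* LPN with subexponential hardness and subexponentially many samples. They use the same kind of gap between decrypting with a short vector and finding one. Generating a nearly uniform instance with a trapdoor goes back to Ajtai's work on lattices [Ajt].

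**Amplification.** Subsampling has been used to amplify advantage for planted clique [HiS, NR]. Hardness amplification for sparse LPN search is studied in [AGL]. Our setting requires amplifying an exponentially small advantage at constant sample cost.

**Refutation.** The witness in Theorem 2.4 is due to Feige, Kim, and Ofek [FKO]. We show that distributional inversion [IL] finds it. We know of no earlier derivation of one-way functions from a random 3SAT refutation hypothesis of Feige's type [Fei].

### 1.4 Guide to the paper

Section 2 states the results, and Section 3 outlines the proofs. Section 4 collects standard tools. Section 5 analyzes the planting operation. Sections 6, 7, and 8 treat detection, recovery, and refutation, and can be read independently.

## 2 Models and main results

A *scope* is an ordered tuple of distinct variables from $[n]$, and a *hypergraph* is a list $H=(F_1,\dots,F_m)$ of scopes. Write $x^F=\prod_{i\in F}x_i$. A nonempty $A\subseteq[m]$ is an *even cover* if every variable occurs an even number of times in its scopes. For signs $y_a$, write $y_A=\prod_{a\in A}y_a$.

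In each model below, the scopes are independent and uniform, the secret $x\in\{\pm1\}^n$ is uniform, and $k\ge3$ is fixed.

- **(X) Noisy $k$XOR.** The labels are $y_a=\eta_ax^{F_a}$, where the $\eta_a$ are independent signs of fixed mean $\rho>0$.
- **(L) Planted CSPs with random literals** [SH, Section 13]. The arity is a fixed $d\ge k$. A label is the vector $(x_{F_{a,j}}W_{a,j})_{j\le d}$, where the $W_a\in\{\pm1\}^d$ are i.i.d. from a fixed law. We assume $\mathbb E\prod_{j\in S}W_{a,j}\ne0$ for some $k$-set $S$.
- **(G) Goldreich's function** [Gol]. A label is $P(x_{F_{a,1}},\dots,x_{F_{a,d}})$ for a fixed balanced predicate $P$. We assume that a smallest set $S$ with $\widehat P(S)\neq0$ has size $k$.

Under the *null* law, the labels are uniform and independent of $H$. The *total error* of a test is the sum of its planted and null error probabilities.

In (L) and (G), let $\rho$ be the absolute value of the coefficient at $S$. The *parity sign* of a constraint is the product of the $S$-coordinates of its label in (L), and the label itself in (G), multiplied by the sign of that coefficient. In (X) it is the label.

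Call $m=m(n)$ *regular* if it is polynomial-time computable, $m\le n^{k/2}$, $m/n\to\infty$, and $m(n+1)=\Theta(m(n))$. Its level, defined by (1.1), satisfies $1\le\ell=o(n)$. Circuits are classical, nonuniform, and may be randomized.

**Theorem 2.1 (Detection).** *Fix one of the three models and a regular $m$ of level $\ell$. Suppose that for every $C$ and all large $n$, every test of size $(n2^\ell)^C$ has total error greater than $1/100$. Then semantically secure public-key encryption exists. If $\ell=O(n^{1/3})$, then semi-honest oblivious transfer exists as well.*

**Theorem 2.2 (A hidden trapdoor).** *For each of the three models there is a constant $C$ with the following property. If $Cn^{k/2}/(\log n)^{k/2-1}\le m\le n^{k/2}$ and $n$ is large, a polynomial-time sampler outputs a hypergraph $H$ and a trapdoor such that:*

1. *$H$ is within total variation distance $n^{-1/(200k)}$ of uniform;*
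2. *given the trapdoor and planted labels on $H$, a polynomial-time algorithm outputs $x$ or $-x$ with probability $1-\exp(-n^{\Omega(1)})$ over the sampler, the secret, and the labels.*

**Corollary 2.3 (Recovery).** *Let $m$ be regular and in the range of Theorem 2.2. Suppose that every polynomial-size circuit family recovers $\pm x$ with probability at most $0.99$ for all large $n$. Then public-key encryption and semi-honest oblivious transfer exist.*

A *refuter* is a circuit that never outputs "unsatisfiable" on a satisfiable formula.

**Theorem 2.4 (Refutation).** *Fix $7/5<\gamma<3/2$. Suppose that every polynomial-size family of refuters succeeds on random 3SAT with $\lceil n^\gamma\rceil$ clauses with probability at most $0.99$ for all large $n$. Then one-way functions exist.*

**Remark 2.5 (Strength of the hypotheses).** The hypothesis of Theorem 2.1 follows from a circuit lower bound $(n/\ell)^{\Omega(\ell)}$ at any level $\ell\to\infty$. It is stronger than a bound $2^{\Omega(\ell)}$, and the low-degree heuristic does not decide it. It is false for some choices of model, such as noiseless XOR and predicates open to algebraic attacks [AL]. The honest parties run in time $\mathrm{poly}(n)2^{O(\ell)}$, and the Kikuchi algorithm limits the security to quasipolynomial in that time. Theorem 2.4 does not depend on this logarithmic gap, since known polynomial-time refuters need $\Omega(n^{3/2})$ clauses.

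## 3 Overview of the proofs

All three results use one operation. View the hypergraph as an $m\times k$ table, choose $t$ rows, pair up their cells at random, and write one random variable into each pair. The chosen rows become an even cover. The second moment of the likelihood ratio counts cycles in the union of two pairings, and we bound it in two ways.

For detection, the crude bound $2^t$ suffices. An attack on planted keys then works on a $2^{-O(t)}$ fraction of uniform hypergraphs. The reduction recognizes useful hypergraphs by running the attack on labels that it generates itself.

For recovery, a finer bound lets us plant polynomially many times. We leave one or two cells unpaired, so each planting yields a noisy equation in one or two variables. These equations give a rough estimate of $x$, which a majority vote completes.

For refutation, inverting the planting operation gives many even covers of a random formula. The finer bound shows that no small set of clauses meets them all, and this can be checked on every input.

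## 4 Preliminaries

Our schemes are indexed by $n$ and have a security parameter $\lambda=\lambda(n)\ge n$ with $\lambda(n+1)\le\lambda(n)^{O(1)}$. Rounding up gives a scheme for every value of the security parameter. Rejection samplers and non-dyadic probabilities are truncated at error $2^{-\lambda}$, which we ignore.

Call a public-key bit encryption scheme *weak* if:

- it runs in time $\mathrm{poly}(\lambda)$ and has negligible decryption error;
- every $\mathrm{poly}(\lambda)$-size family guesses a uniform encrypted bit with probability at most $0.999$ for all large $n$.

We use Yao's XOR lemma in the following form [GNW]. If polynomial-size circuits have correlation at most $\kappa<1$ with a hidden bit, then they have correlation at most $\kappa^r+\mathrm{negl}(\lambda)$ with the XOR of $r\le\mathrm{poly}(\lambda)$ independent copies.

**Lemma 4.1.** *A weak scheme yields public-key encryption. If its public key is within distance $\delta$ of a uniform hypergraph and $\delta\log\lambda\log n\to0$, it also yields semi-honest oblivious transfer.*

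*Proof.* The constructions are standard [GKMRV, CK]. Put $r=\lceil\log\lambda\log n\rceil$. Split the message into $r$ XOR shares and encrypt them under independent keys. The XOR lemma gives security. When $\delta\to0$, it also gives security under uniform keys.

For oblivious transfer, a receiver with choice bit $c$ sends $r$ genuine keys in position $c$ and $r$ uniform keys in position $1-c$. The sender encrypts its bits $s_0,s_1$ under the respective tuples. The receiver's coins for a uniform key can be simulated from that key, so $s_{1-c}$ is hidden. The laws of the receiver's message for the two choices are within distance $2r\delta\le1/2$.

Now run $r$ copies, with random choice bits of XOR $c$. The sender uses inputs $(u_i,\,u_i\oplus s_0\oplus s_1)$, where the $u_i$ are random with XOR $s_0$. The outputs are uniform subject to having XOR $s_c$, so a hybrid argument gives sender privacy. The distance between the receiver's two message laws is the $r$th power of the previous distance, hence at most $2^{-r}$. ∎

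**Fact 4.2 (Reverse hypercontractivity [MOS]).** *On a finite product probability space, let $\mathsf T$ keep each coordinate with probability $\theta$ and resample it otherwise. If $q<p<1$ and $\theta\le(1-p)/(1-q)$, then $\|\mathsf TG\|_q\ge\|G\|_p$ for all $G\ge0$.*

Take $\theta=p=1/3$ and $q=-1$. For $0\le G\le1$ this gives

$$\mathbb E\,[1/\mathsf TG]\le(\mathbb EG)^{-3}.\tag{4.1}$$

**Fact 4.3 (Impagliazzo and Luby [IL]).** *Suppose one-way functions do not exist. For every polynomial-time sampler of pairs $(X,Y)$ and every $c$, some polynomial-size family $\mathrm{Inv}$ makes $(X,\mathrm{Inv}(X))$ $n^{-c}$-close to $(X,Y)$ for infinitely many $n$.*

## 5 Planting an even cover

In this section, constants depend only on $k$, the value of $C$ may change between lines, and $t$ is sufficiently large.

### 5.1 Patterns

Consider $t$ rows of $k$ cells each. Fix $b\in\{0,1,2\}$ with $kt-b$ even, and call the first $b$ cells of the first row *free*. A *pattern* $\pi$ is a perfect matching of the other cells. For a set $S$ of rows, let $p_\pi(S)$ be the number of pairs inside $S$.

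Put $u=(kt-b)/2\ge t$. A uniform pattern contains $p$ prescribed pairs with probability at most

$$\frac1{(2u-1)(2u-3)\cdots(2u-2p+1)}\le\frac1{u(u-1)\cdots(u-p+1)}\le\Big(\frac et\Big)^p.\tag{5.1}$$

There are at most $2^{ka}(ka)^p$ ways to choose $p$ disjoint pairs in $a$ rows. Hence, for $|S|=a$ and $p\le ka/2$,

$$\Pr\{p_\pi(S)\ge p\}\le C^a(a/t)^p.\tag{5.2}$$

Call $\pi$ *admissible* if no pair lies within one row and

$$k|S|-2p_\pi(S)\ge2k-2\qquad\text{whenever }2\le|S|\le c_0t.\tag{5.3}$$

**Lemma 5.1.** *For suitable $c_0,c_1>0$, a uniform pattern is admissible with probability at least $c_1$. Admissibility can be tested in time $\mathrm{poly}(t)$.*

*Proof.* Regard $\pi$ as a configuration-model multigraph on the rows. With probability bounded below, it has no cycle of length less than $4k$, counting loops and double edges [Bol]. Sets of $2\le a<4k$ rows then span forests, and (5.3) holds for them because $ka-2(a-1)\ge2k-2$.

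For $a\ge4k$, (5.2) bounds the expected number of violating sets of size $a$ by

$$(et/a)^aC^a(a/t)^{ka/2-k}\le\big(eC(a/t)^{1/4}\big)^a.$$

For small $c_0$, the sum over $4k\le a\le c_0t$ is $o(1)$.

In a loopless multigraph, a violating set contains a connected violating set. The latter becomes a component once its at most $2k-3$ outgoing edges are deleted. Enumerating these deletions gives the test. ∎

### 5.2 The second moment

A *table* is an element of $[n]^{m\times k}$. To *plant* in a table, choose a uniform admissible pattern and a uniform injection of its rows into $[m]$, with image $A$. Overwrite those rows, giving each pair and each free cell an independent uniform variable.

Let $L$ be the density, relative to the uniform law, of a uniform table after one planting. Take two independent embedded patterns $\pi,\pi'$ with row sets $A,A'$. Let $\mathrm{cyc}$ be the number of cycles in the union of the two matchings, where a common pair counts as a cycle. The $2u$ equality constraints have rank $2u-\mathrm{cyc}$, so

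$$\mathbb E L^2=\mathbb E\,n^{\mathrm{cyc}}.\tag{5.4}$$

Define $\Xi=\mathbb E\big[\,|A\cap A'|\,(n^{\mathrm{cyc}}-1)\big]$. Then $\mathbb E(L-1)^2\le\Xi$, so the planted table is within distance $\sqrt\Xi$ of uniform.

**Proposition 5.2.** *There is $K_0\ge1$ such that the following hold whenever $K:=m/\mathsf D_t\ge K_0$.*

1. *If $kt\le n$, then $\mathbb EL^2\le2^t$.*
2. *If $t^2\le n$, then $\Xi\le t^{-1}(t^2/n)^{k-1}+2\big(K_0/(2K)\big)^{c_0t}$.*

*Proof.* The overlap $|A\cap A'|$ equals $a$ with probability at most $\binom ta(t/m)^a$. Condition on both injections and on $\pi$, and let $p$ be the number of pairs of $\pi$ inside the overlap.

The cycles use some $j$ of these $p$ pairs, together with a perfect matching of their $2j$ cells that is contained in $\pi'$. Summing $n^{\#\text{cycles}}$ over all such matchings gives $n(n+2)\cdots(n+2j-2)\le(2n)^j$. By (5.1) and Lemma 5.1,

$$\mathbb E_{\pi'}n^{\mathrm{cyc}}\le c_1^{-1}\sum_j\binom pj\Big(\frac{2en}t\Big)^j\le c_1^{-1}\Big(\frac{7n}t\Big)^p.\tag{5.5}$$

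For (1), use $p\le ka/2$ and $(t/m)(n/t)^{k/2}=1/K$. Summing over $a$ gives

$$\mathbb EL^2\le c_1^{-1}(1+7^{k/2}/K)^t\le2^t.$$

For (2), a cycle requires $a\ge2$. Admissibility gives $p\le ka/2-h_a$, where $h_a=k-1$ for $a\le c_0t$ and $h_a=0$ otherwise. Average (5.5) over $\pi$ using (5.2). Since $an/t^2\ge1$, overlap $a$ contributes to $\Xi$ at most

$$C^a\Big(\frac{t^2}{am}\Big)^a\Big(\frac{an}{t^2}\Big)^{ka/2-h_a}
=\Big(\frac CK\Big(\frac at\Big)^{k/2-1}\Big)^a\Big(\frac{t^2}{an}\Big)^{h_a}.$$

For $2\le a\le c_0t$, we have $(a/t)^{(k/2-1)a}\le a/t$, so this is at most $(C/K)^a\,t^{-1}(t^2/n)^{k-1}$. For larger $a$ it is at most $(C/K)^a$. Take $K_0\ge2C$ and sum. ∎

### 5.3 Keys have no short covers

To *clean* a table, replace every row that has a repeated entry by an independent uniform scope. Cleaning sends a uniform table to a uniform hypergraph.

Take $b=0$. A *key* is obtained by planting once in a uniform table, conditioning on the planted rows having no repeated entry, and cleaning. Its planted rows $A$ form an even cover. The entries of any one planted row are independent, so the conditioning event fails with probability at most $k^2t/n$.

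**Lemma 5.3.** *There is $c_2>0$ such that, if $t\to\infty$, $t=o(n)$, and $m=\lceil K_0\mathsf D_t\rceil$, then with probability $1-o(1)$ a key has no even cover of size at most $c_2t$.*

*Proof.* Fix $j$ rows, of which $a$ are planted. At the cost of a factor $C^j$, we may use an unconditioned uniform pattern and allow repeated entries.

If $p$ pairs lie inside these rows, the other $kj-2p$ cells hold independent uniform variables. They can be paired off into equal values with probability at most $(kj/n)^{kj/2-p}$. By (5.2) and $t\le n$, the rows form an even cover with probability at most

$$C^j\sum_{p\le ka/2}(a/t)^p(j/n)^{kj/2-p}\le C^j(j/t)^{ka/2}(j/n)^{k(j-a)/2}.$$

There are at most $t^am^{j-a}/(a!(j-a)!)$ choices of rows. The expected number of covers of size $j$ is therefore at most

$$\frac{C^jj^{kj/2}}{j!}\big(t^{1-k/2}+mn^{-k/2}\big)^j\le\big(C(j/t)^{k/2-1}\big)^j.$$

For small $c_2$, the sum over $1\le j\le c_2t$ is $o(1)$. ∎

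## 6 Detection: encryption at every level

We first treat model (X). Adding noise preserves hardness, so assume that $\rho$ is rational. Put $\rho_0=\rho/5$.

### 6.1 Amplifying an exponentially small advantage

For a test $D$ and a fixed hypergraph $H$, let $\alpha(H)$ be its acceptance probability on planted labels of bias $\rho_0$, minus its acceptance probability on uniform labels.

**Lemma 6.1.** *Let $\mathcal G$ be a set of hypergraphs with $m_0$ scopes, of uniform measure at least $\kappa$. Suppose that every $H\in\mathcal G$ has $\alpha(H)\ge\alpha_0$ and no even cover of size at most $g$. Put $\beta=\alpha_0\kappa/4$. Assume that $0<\beta\le1/10$ and that $B$ is a positive integer with $B^{-g}\le\beta^{10}$.*

*Then a circuit of size $\mathrm{poly}(|D|,n,Bm_0,1/\beta)$ detects bias $\rho$ from $Bm_0$ clauses with total error at most $2\beta$.*

*Proof.* Write $D(H,y)$ for the acceptance probability.

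*Step 1: symmetrize.* For uniform $z\in\{\pm1\}^n$ and uniform labels $y'$, put

$$f_H(y)=\mathbb E_zD\big(H,(y_az^{F_a})_a\big)-\mathbb E_{y'}D(H,y').$$

Then $|f_H|\le1$ and $f_H=\sum_A\widehat f_H(A)y_A$, where $A$ ranges over even covers. For every secret, the mean of $f_H$ on labels of bias $\rho_0$ is $\alpha(H)$. Define

$$\sigma(H)=\sum_A\widehat f_H(A)^2B^{-|A|}.$$

By Parseval, $\sigma\le1$ always and $\sigma\le\beta^{10}$ on $\mathcal G$.

*Step 2: test the hypergraph.* Both $\alpha(H)$ and $\sigma(H)$ can be estimated from $H$ alone by sampling. Indeed, $\sigma(H)=\mathbb Ef_H(y)f_H(y')$ for uniform labels with coordinatewise correlation $1/B$.

Estimate $\alpha$ within $\alpha_0/2$ and $\sigma$ within $\beta^{10}$, with failure probability at most $\beta^{10}$. Accept $H$ if the first estimate is at least $\alpha_0/2$ and the second is at most $2\beta^{10}$. Let $\tau(H)$ be the probability of acceptance. Then $\tau\ge1/2$ on $\mathcal G$, while $\tau\le\beta^{10}$ if $\alpha<0$ or $\sigma>3\beta^{10}$. For uniform $H$, it follows that

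$$\mathbb E\,\tau\alpha\ge2\beta-\beta^{10}\ge\beta,\qquad\mathbb E\,\tau^2\sigma\le4\beta^{10}.\tag{6.1}$$

*Step 3: average over subsamples.* Arrange an instance $I$ into $m_0$ groups of $B$ clauses. A choice $c\in[B]^{m_0}$ selects an instance $(H_c,y_c)$. Define

$$G(I)=\big(\mathbb E_c\,\tau(H_c)f_{H_c}(y_c)\big)^2\in[0,1].$$

At bias $\rho_0$, Jensen's inequality and (6.1) give $\mathbb EG\ge\beta^2$ for every secret.

Under the null, expand the square using independent choices $c,c'$. Let $J$ be the set of groups where they agree. Orthogonality of the sign monomials gives

$$\mathbb EG=\mathbb E\sum_{A\subseteq J}\tau(H_c)\widehat f_{H_c}(A)\,\tau(H_{c'})\widehat f_{H_{c'}}(A)
\le\mathbb E\sum_{A\subseteq J}\tau(H_c)^2\widehat f_{H_c}(A)^2,$$

where we used $2uv\le u^2+v^2$ and symmetry. Given $c$ and the scopes, $A\subseteq J$ has probability $B^{-|A|}$. Thus $\mathbb EG\le\mathbb E\tau^2\sigma\le4\beta^{10}$ under the null.

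*Step 4: make the planted mean typical.* Let $\mathsf N$ keep each clause with probability $1/5$ and otherwise replace it by a fresh null clause. This preserves the null law and sends bias $\rho$ to $\rho_0$. Put $Z=\mathsf NG$.

Fix the secret, and let $E_\pm$ denote expectation over one clause of bias $\pm\rho$. A null clause is their equal mixture. On each coordinate, therefore,

$$\mathsf N=\tfrac15\mathrm{Id}+\tfrac25E_++\tfrac25E_-=\big(\tfrac13\mathrm{Id}+\tfrac23E_+\big)\big(\tfrac35\mathrm{Id}+\tfrac25E_-\big).$$

So $Z=\mathsf TG'$, where $\mathsf T$ is the operator in (4.1) for the planted law of bias $\rho$. Here $0\le G'\le1$ and $\mathbb EG'=\mathbb EZ\ge\beta^2$. Hence $\mathbb E[1/Z]\le\beta^{-6}$ under planting. Markov's inequality gives

$$\Pr_{\rm planted}\{Z\le\beta^7\}\le\beta,\qquad\Pr_{\rm null}\{Z\ge\beta^8\}\le4\beta^2.$$

Finally, $Z(I)$ is the mean of an efficiently samplable variable in $[-1,1]$. To sample it, apply the noise once and multiply two independent unbiased samples of $\mathbb E_c\tau f$. Estimate $Z$ within $\beta^8$, with failure probability $\beta^2$, and compare the estimate with $\beta^7/2$. The total error is at most $\beta+6\beta^2\le2\beta$. ∎

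### 6.2 The scheme

**Proposition 6.2.** *In model (X), the conclusions of Theorem 2.1 hold even if $1/100$ in its hypothesis is replaced by $n^{-c}$, for any fixed $c>0$.*

*Proof.* Put $\lambda=2^{\lceil\ell+\log_2n\rceil}$. Choose an integer $B$ with $B^{c_2}\ge(5/\rho_0^2)^{10}$. Then choose an even integer $T\ge\max\{(2K_0B)^2,\,c,\,1/c_0\}$, and set

$$t=T\log_2\lambda,\qquad m_0=\lceil K_0\mathsf D_t\rceil,\qquad R=\lceil2^t\rho_0^{-2t}\rceil.$$

Then $t=o(n)$ and $R=\mathrm{poly}(\lambda)$. Also $m=\mathsf D_\ell\ge\sqrt T\,\mathsf D_t\ge Bm_0$.

*Construction.* The public key is a key $H$ from Section 5.3 with $m_0$ scopes, and the secret key is $A$. To encrypt $1$, send $R$ independent planted label vectors on $H$, of bias $\rho_0$ and with fresh secrets. To encrypt $0$, send $R$ uniform label vectors.

To decrypt, compare the average of $y_A$ with $\rho_0^t/2$. Its mean is $\rho_0^t$ or $0$, so Hoeffding's inequality bounds the error by $\exp(-2^t/8)$.

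*Weak security.* Suppose a circuit guesses the bit with probability greater than $0.999$. Its advantage conditional on $H$ is then at least $1/2$ for at least $99\%$ of keys.

Define $D$ by the usual hybrid. Place the challenge in a uniform position among the $R$ vectors, with planted vectors before it and uniform vectors after it. On those keys, $\alpha(H)\ge1/(2R)$.

Let $\mathcal G$ consist of the hypergraphs with $\alpha(H)\ge1/(2R)$ and no even cover of size at most $g=c_2t$. By Lemma 5.3, a key lies in $\mathcal G$ with probability at least $0.9$. Without the conditioning in its definition, the probability is still at least $1/2$. Cauchy–Schwarz and Proposition 5.2(1) now show that $\mathcal G$ has uniform measure at least $\kappa=2^{-t}/4$.

In Lemma 6.1 we thus have $\beta=2^{-t}/(32R)\ge(\rho_0^2/5)^t$ for large $n$. Our choice of $B$ gives $B^{-g}\le\beta^{10}$. The lemma yields a $\mathrm{poly}(\lambda)$-size test that uses at most $m$ clauses and has total error at most $2^{-t}\le n^{-c}$. This contradicts the hypothesis, so the scheme is weak and Lemma 4.1 gives encryption.

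*Oblivious transfer.* If $\ell=O(n^{1/3})$, Proposition 5.2(2) gives $\Xi\le t^3/n^2+2^{1-c_0t}=O(1/n)$. The key is then within distance $\sqrt\Xi+k^2t/n=O(n^{-1/2})$ of uniform. Since $\log\lambda=O(n^{1/3})$, Lemma 4.1 applies. ∎

### 6.3 Proof of Theorem 2.1

Model (X) is Proposition 6.2. In model (L), the parity signs form an exact instance of (X) on the $S$-parts of the scopes, so hardness transfers directly.

In model (G), the parity signs are only approximately an instance of (X), because $x$ need not be exactly balanced. We repair this by restriction.

Let $n=(2(d-k)+1)n'$. Randomly partition the variables into $U_0$, of size $n'$, and $U_1,\dots,U_{d-k}$, each of size $2n'$. Keep the constraints whose $S$-positions lie in $U_0$ and whose $j$th remaining position lies in $U_j$. For a small constant $c'>0$, at least $m'=\lfloor c'm\rfloor$ constraints survive, except with exponentially small probability. Take the first $m'$ and multiply their parity signs by $z^{F_S}$, for a uniform $z\in\{\pm1\}^{U_0}$.

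A null input gives a null instance. If $x$ is exactly balanced on every $U_j$ with $j\ge1$, the remaining inputs of $P$ are independent uniform signs. By minimality of $S$, a planted input then gives an exact planted instance of (X) with bias $\rho$.

With probability $1-o(1)$, the sum $w=\sum_ix_i$ satisfies $|w|\le\sqrt{n\log n}$. For such $w$, the partition is balanced with probability at least $n^{-C}$. To see this, fix the partition and take $x$ uniform. The conditional probability in question is at least the probability that the block sums are $(w,0,\dots,0)$, which is $n^{-O(1)}$ by Stirling's formula.

Now suppose a test for (X) at $(n',m')$ has total error at most $(n')^{-C-2}$. Try $n^{C+1}$ independent partitions and accept if any run accepts. This solves detection in (G) with total error $o(1)$. The function $m'(n')$ is regular and has level $\Theta(\ell)$, so the hypothesis for (G) implies that of Proposition 6.2. ∎

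## 7 Recovery: a hidden trapdoor

### 7.1 Proof of Theorem 2.2

We construct the $S$-parts of the scopes and extend each by uniform further variables. From now on $F_a$ denotes the $S$-part and $y_a$ the parity sign.

Condition on a secret with $|\sum_ix_i|\le n^{2/3}$, which excludes probability $\exp(-n^{\Omega(1)})$. Given the $S$-parts, the signs are independent and

$$\big|\mathbb E[y_a\mid F_a]-\rho x^{F_a}\big|\le n^{-1/4}.\tag{7.1}$$

The left side vanishes in (X) and (L). In (G), the remaining inputs of $P$ are within distance $O(n^{-1/3})$ of uniform, which gives (7.1) by minimality of $S$. Every failure probability below is $\exp(-n^{\Omega(1)})$.

*The sampler.* Put $\epsilon=1/(100k)$. Let $b=1$ for odd $k$ and $b=2$ for even $k$. Choose an odd $t=\Theta(\log n)$ with $\rho^t\ge n^{-\epsilon}$, and set $M=\lceil n^{(b+1)/2-\epsilon}\rceil$.

Start from a uniform table. Plant $M$ times, independently and in succession, within its first $\lfloor m/2\rfloor$ rows, and then clean. A planting is *intact* if its rows have no repeated entry and none is overwritten later. The trapdoor lists the rows and free cells of the intact plantings.

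*Closeness to uniform.* Take $C$ in the theorem so large that the last term in Proposition 5.2(2) is at most $n^{-3}$. Since $k-1\ge b+1$, we get $\Xi\le n^{-(b+1)}(\log n)^{O(1)}$.

Planting is a Markov kernel, so it contracts total variation distance. By the triangle inequality, $M$ plantings move the uniform law by at most $M\sqrt\Xi\le n^{-\epsilon/2}$. Cleaning and extending the scopes cannot increase this distance. This proves (1).

*The trapdoor equations.* Given all later plantings, a planting fails to be intact with probability $O(Mt^2/m+t/n)=o(1)$. So the number $M'$ of intact plantings is at least $M/2$. Their row sets are disjoint.

Condition on the row sets and on which plantings are intact. For the $r$th intact planting, let $Q_r$ be the variables in its free cells and let $Y_r$ be the product of its $t$ signs. The pairs $(Q_r,Y_r)$ are independent. By symmetry, $Q_r$ is a uniform $b$-tuple of distinct variables. Paired cells cancel, so (7.1) gives, uniformly,

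$$\mathbb E[Y_r\mid Q_r]=(1+o(1))\,\rho^tx^{Q_r}.\tag{7.2}$$

*A rough estimate.* We construct $v\in[-1,1]^n$ such that $q=\langle v,x\rangle/n$ satisfies $|q|\ge n^{-2\epsilon}/16$.

If $b=1$, set $v_i=Y_r$ for the first $r$ with $Q_r=i$, and $v_i=0$ if there is none. Since $M=o(n)$, at least $M/4$ coordinates are set. By (7.2) and Hoeffding's inequality, $\langle v,x\rangle\ge M\rho^t/16$.

If $b=2$, write $Q_r=(i_r,j_r)$ and form

$$W=\sum_rY_r\big(e_{i_r}e_{j_r}^{\mathsf T}+e_{j_r}e_{i_r}^{\mathsf T}\big).$$

Put $\theta=2M'\rho^t/(n-1)\ge n^{1/2-2\epsilon}$. By (7.2), $\|\mathbb EW-\theta xx^{\mathsf T}/n\|=o(\theta)$. The summands have norm one and total variance $O(\sqrt n)$. Matrix Bernstein [Tro] therefore gives $\|W-\mathbb EW\|\le n^{1/3}=o(\theta)$. The top eigenvector of $W$ is within $o(1)$ of $\pm x/\sqrt n$, and its vector of signs has $|q|=1-o(1)$.

*Voting.* We finish with the majority vote used in [SH]. The remaining rows are independent of $v$. A row with first variable $i$ casts the vote $y_a\prod_{j\ge2}v_{F_{a,j}}$ for $i$. By (7.1), this vote has mean

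$$\rho\,q^{k-1}x_i+O(n^{-1/4}),\qquad\text{where }|q|^{k-1}=\Omega(n^{-1/50}).$$

Every variable receives at least $m/(4n)\ge n^{2/5}$ votes. By Hoeffding's inequality and a union bound, the signs of the vote totals form the vector $\operatorname{sign}(q)^{k-1}x$. This proves (2). ∎

### 7.2 Proof of Corollary 2.3

We use the Goldreich–Levin bit [GL], with $\lambda=n$. Put $\bar x=x_1x$, which is determined by $\pm x$. To encrypt $s\in\{\pm1\}$ under $H$, send planted labels, a uniform set $J\subseteq[n]$, and the sign $s\bar x^J$. The trapdoor decrypts with negligible error.

Suppose a circuit guesses $s$ with error below $0.001$. Feeding it a uniform last sign, and multiplying its output by that sign, predicts $\bar x^J$ with the same error. By Markov's inequality, the error conditional on the key, secret, and labels is at most $1/5$, except with probability $0.005$.

In that case, the product of the predictions at $J$ and $J\triangle\{i\}$ equals $\bar x_i$ with probability at least $3/5$. Majority voting recovers $\bar x$. By Theorem 2.2(1), this succeeds on uniform hypergraphs with probability $0.995-o(1)$, a contradiction. The scheme is therefore weak, and both parts of Lemma 4.1 apply. ∎

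## 8 Refutation: one-way functions from random 3SAT

Let $m=\lceil n^\gamma\rceil$ and $w=\lfloor\sqrt{nm}\log n\rfloor$. Clause $a$ has literal values $u_{a,j}=\xi_{a,j}x_{F_{a,j}}$, where $+1$ means true and the signs $\xi_{a,j}$ are uniform. Put $y_a=\xi_{a,1}\xi_{a,2}\xi_{a,3}$.

### 8.1 A certificate that is sound on every input

We recall the witness of [FKO]. A satisfied clause has $\prod_j(1-u_{a,j})=0$, that is,

$$1-y_ax^{F_a}=\sum_ju_{a,j}-\sum_{i<j}u_{a,i}u_{a,j}.$$

Summed over all clauses, the right side is $\langle h,x\rangle-x^{\mathsf T}Wx$, for an explicit vector $h$ and symmetric matrix $W$. Suppose that

$$\sqrt n\,\|h\|_2\le w,\qquad n\|W\|\le w.\tag{8.1}$$

Then every satisfying assignment violates at most $w$ of the equations $x^{F_a}=y_a$.

Condition (8.1) can be checked exactly in polynomial time. It holds with probability $1-o(1)$, because $\mathbb E\|h\|_2^2=3m$ and matrix Bernstein gives $\|W\|=O(\sqrt{(m/n)\log n})$.

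Call an even cover *inconsistent* if $y_A=-1$. Every assignment violates an equation in each inconsistent cover. Given a list of such covers, count how often each clause occurs in it. If (8.1) holds and the $w$ largest counts sum to less than the length of the list, then the formula is unsatisfiable.

### 8.2 Proof of Theorem 2.4

Assume that one-way functions do not exist. We find the certificate with probability $1-o(1)$ for infinitely many $n$.

Plant with $k=3$ and $b=0$, where $t$ is the least even integer with $m\ge K_0\mathsf D_t$. Then $t=\Theta(n^{3-2\gamma})=o(n^{1/5})$. Proposition 5.2(2) gives $\Xi=O(t^3/n^2)$. Hence

$$\frac{wt}m=O\big(n^{(7-5\gamma)/2}\log n\big)=o(1),\qquad w\,\Xi\log n=o(1).\tag{8.2}$$

*Planted covers are spread out.* For a table $X$, let $\omega_a$ be the posterior probability that $a\in A$, given that planting produced $X$. The calculation behind (5.4) gives, for uniform $X$,

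$$\mathbb E\Big[L^2\sum_a\Big(\omega_a-\frac tm\Big)^2\Big]=\mathbb E\Big[n^{\mathrm{cyc}}\Big(|A\cap A'|-\frac{t^2}m\Big)\Big]\le\Xi.$$

For the inequality, note that $\mathbb E|A\cap A'|=t^2/m$, so $n^{\mathrm{cyc}}$ may be replaced by $n^{\mathrm{cyc}}-1$.

With probability $1-o(1)$, we thus have $L\ge1/2$ and $\sum_a(\omega_a-t/m)^2\le4\Xi\log n$. By Cauchy–Schwarz and (8.2),

$$\max_{|E|\le w}\sum_{a\in E}\omega_a\le\frac{wt}m+2\sqrt{w\,\Xi\log n}=o(1).\tag{8.3}$$

*The refuter.* Apply Fact 4.3 to the pair (planted table, $A$), with error $n^{-10}$. For a $1-o(1)$ fraction of planted tables, the output of $\mathrm{Inv}$ is within distance $n^{-9}$ of the posterior. Since $\Xi=o(1)$, the same holds for uniform tables.

Given a formula, replace each scope independently, with probability $1-n(n-1)(n-2)/n^3$, by a uniform triple that has a repeated entry. For a random formula this produces a uniform table $X$. With probability $1-o(1)$, at most $w$ rows are replaced.

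Run $\mathrm{Inv}(X)$ independently $n^5$ times. Retain the outputs that are inconsistent even covers of the original formula, and check the certificate of Section 8.1. This procedure is sound whatever $\mathrm{Inv}$ does.

*Success on random formulas.* Up to error $n^{-4}$, the outputs are independent posterior samples. By Hoeffding's inequality, the fraction containing clause $a$ is within $n^{-2}$ of $\omega_a$, simultaneously for all $a$. Since $w=o(n^2)$, (8.3) shows that the $w$ largest counts sum to $o(n^5)$.

In particular, only $o(n^5)$ samples meet a replaced row. The others are even covers of the formula. Also, no single set makes up more than an $o(1)$ fraction of the samples.

The signs $y$ are independent of the samples, and the products $y_A$ for distinct nonempty sets $A$ are pairwise independent uniform signs. By Chebyshev's inequality, $(1/2-o(1))n^5$ samples are retained. The certificate therefore passes with probability $1-o(1)$, contradicting the hypothesis. ∎

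## 9 Discussion and open problems

**The logarithm in the exponent.** We do not decide whether constant-noise $k$XOR can be solved in time $\mathrm{poly}(n)2^{O(\ell)}$. Theorem 2.1 shows what a negative answer entails. Any assumption that implies optimality of the Kikuchi running time, against circuits and for all large $n$, also implies public-key encryption.

**Vanishing bias.** Decryption costs $\rho^{-\Theta(t)}$, and the constant $B$ grows as $\rho$ decreases. The argument therefore does not reach tensor PCA.

**Oblivious transfer at higher levels.** Encryption needs only the exponential bound in Proposition 5.2(1), whereas our oblivious transfer protocol needs nearly uniform keys. A planting operation that preserves degrees might remove the restriction $\ell=O(n^{1/3})$.

**Encryption from refutation.** Theorem 2.4 relies on an inverter returning covers that can be checked. An attack on an encryption scheme need not return any. Whether hardness of refuting random 3SAT implies public-key encryption remains open.
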